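\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\Torus}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent{\bf #1.}}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{Exact synchronization of lossless oscillators\\ via the timing of ideal switches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical lossless linear oscillators of order $n\geq2$ are coupled through
ideal switches, that is, through impulses of infinite strength. Nothing is
measured and only the switching schedule is chosen. It is shown that finitely
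many closings, one switch at a time, can synchronize the network exactly, for
every connected graph and every controllable port, if and only if either
$n=2$, or zero is not a natural frequency and some frequency is not an odd
multiple of the lowest. For switches that close simultaneously and
frequencies that are nonzero and rationally independent, explicit bounds are
given on the least number of closings. In that setting the feedback gains
for which timing alone yields exact synchronization are also characterized.
\end{abstract}

\section{Introduction}

Take two copies of the ladder circuit made of a shunt capacitor, a series
inductor, a second shunt capacitor, and a terminating inductor, all of unit
value. Left alone, each ladder obeys $\dot x_i=Ax_i$, and the voltage of its
first capacitor is $B^\top x_i$, where
\[
A=\left[\begin{array}{rrrr}0&-1&0&0\\1&0&-1&0\\0&1&0&-1\\0&0&1&0\end{array}\right],
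\qquad
B=\left[\begin{array}{c}1\\0\\0\\0\end{array}\right].
\]
Join the two first capacitors by an ideal switch. A momentary closing
equalizes their voltages and so multiplies $x_1-x_2$ by $I-BB^\top$. Were
the units plain LC tanks, two closings a quarter period apart would
synchronize them exactly. The ladders, however, have the incommensurate
frequencies $(\sqrt5\pm1)/2$, and no equally spaced closings do the job.
It will nevertheless follow from our results that some list of at most $25$
instants, fixed in advance, gives $x_1=x_2$ from all initial conditions. Any
number of such ladders, wired along any connected graph, can be exactly
synchronized as well, with only one switch closed at a time. The purpose of
this paper is to find out which oscillators have this property.

The question comes from Tuna \cite{tuna23}, who explains the behavior of the
tanks by deadbeat control. He shows that units of order $n$, coupled by
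periodic impulses of infinite strength, agree after $n$ periods if the
coupling passes through the normalized deadbeat gain $K$. This gain calls in
general for the full relative state and for active hardware. A switch
realizes only $K=B^\top$, and the tank is special in that the two gains
coincide. The gain $B^\top$ is known to give asymptotic synchronization; see
\cite{tuna08} for continuous coupling and \cite{zhou12} for impulsively
coupled harmonic oscillators. The same products of rotations and projections
describe monitored quantum walks. There Liu, Kessler, and Barkai \cite{liu22}
show that equally spaced projections terminate exactly only if the
eigenvalues of the one-period evolution are equally spaced on the unit circle
and all modes couple equally to the detector.

Closing one switch at a time is a form of gossip. For first-order units (bare
capacitors) Shi, Li, Johansson, and Johansson \cite{shi16} prove that
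pairwise averaging can reach agreement in finite time if and only if the
number of units is a power of two, even when every pair is linked. Other
constructions avoid this obstruction by designing the averaging weights
\cite{ko09,hendrickx15}, a freedom that a switch does not offer.

To our knowledge it has not been known whether timing can take the place of a
designed gain, a designed spectrum, or designed weights. Our main result
(Theorem~\ref{thm:main}) identifies exactly the lossless dynamics for which
it can, whatever the controllable port and the connected graph. Among
oscillators without a zero frequency, the only exceptions are those with
several frequencies that are all odd multiples of the lowest. For
simultaneous switching we then show that the property survives small losses
(Theorem~\ref{thm:open}). When the frequencies are also rationally
independent, we bound the number of closings (Theorem~\ref{thm:count}) and
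settle the question for every gain $K$ (Theorem~\ref{thm:gain}).

\section{Problem statement}

We study $q\geq2$ units of order $n\geq2$ governed by
\begin{equation}\label{eqn:net}
\dot x_i=Ax_i+\mu\sum_{k=1}^{m}\delta(t-t_k)\,BK\sum_{j=1}^{q}\gamma_{ij}^{k}(x_j-x_i),
\end{equation}
where $B\in\Real^{n\times1}$, $K\in\Real^{1\times n}$, $KB=1$, and
$\gamma_{ij}^k\geq0$. Let $\Gamma_k$ be the Laplacian of the weights
$\gamma_{ij}^k$. As in \cite{tuna23}, the $k$th impulse multiplies the stacked
state by $I+(e^{-\mu\Gamma_k}-I)\otimes BK$. We work in the limit $\mu=\infty$,
call an impulse a {\em closing}, and write $\Pi=I-BK$. Two modes of operation
are of interest.
\begin{itemize}
\item {\em Simultaneous switching.} The directed graph of each $\Gamma_k$ has a
spanning tree. A closing then multiplies every difference $x_i-x_j$ by $\Pi$,
since the rows of $\lim_{\mu\to\infty}e^{-\mu\Gamma_k}$ are equal \cite{tuna23}.
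\item {\em Pairwise switching.} Each $\Gamma_k$ is the Laplacian of one edge
$\{i,j\}$, which we select from a given undirected graph. A closing
multiplies $x_i-x_j$ by $\Pi$ and changes neither $x_i+x_j$ nor the other
states.
\end{itemize}
Fix a dwell time $D\geq0$. A {\em schedule} is a finite list of instants with
$t_1>D$ and $t_{k+1}-t_k>D$, together with the selected edges in the pairwise
case. It {\em synchronizes exactly} if $x_1(t)=\cdots=x_q(t)$ for all $t>t_m$
and all initial conditions. Our results hold for every $D$.

\medskip
\noindent{\bf Standing assumptions.} The matrix $A$ is skew-symmetric and $B$
is a {\em controllable port}, meaning that $\|B\|=1$ and $(A,B)$ is
controllable. Except in Theorems~\ref{thm:open} and~\ref{thm:gain} we take
$K=B^\top$. This describes, in energy coordinates, a lossless one-port with
a capacitor across its terminals.

\medskip
Controllable ports exist precisely when the eigenvalues of $A$ are distinct,
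and they are then dense in the unit sphere. The eigenvalues are
$\pm\ii\omega_j$ with $0<\omega_1<\cdots<\omega_r$, together with $0$ if $n$ is
odd. The {\em weight} $w_j>0$ is the squared length of the component of $B$
in the invariant plane of $\omega_j$. Let
\[
b(t)=e^{-At}B,\qquad \Pi(t)=e^{-At}\Pi e^{At},\qquad g(t)=Ke^{At}B.
\]
For $K=B^\top$ we have $\Pi(t)=I-b(t)b(t)^\top$ and $b(t)^\top b(s)=g(t-s)$.
In the rotating coordinates $e^{-At}x_i$ nothing moves between closings, and
a closing at time $t$ acts through $\Pi(t)$. A simultaneous schedule
therefore synchronizes exactly if and only if
\begin{equation}\label{eqn:zero}
\Pi(t_m)\cdots\Pi(t_2)\Pi(t_1)=0.
\end{equation}
We call $(A,B,K)$ {\em schedulable} if some schedule satisfies
\eqref{eqn:zero}. Such a schedule serves all $q$ and all graphs with a
spanning tree. The answer to our question will be given in terms of the
following condition.

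\begin{definition}
The matrix $A$ is {\em regular} if $n=2$, or if $A$ is nonsingular and at
least one ratio $\omega_j/\omega_1$ is not an odd integer.
\end{definition}

\section{Preliminaries}

We will lower the rank of the product \eqref{eqn:zero} step by step, each
time applying the intermediate value theorem to a determinant. The four
lemmas of this section supply the necessary change of sign.

For $\kappa\in(0,1]$ let $L_\kappa=I-\kappa BK$ and
\[
\Phi_\kappa(\tau)=e^{A\tau_m}L_\kappa e^{A\tau_{m-1}}\cdots L_\kappa e^{A\tau_0},
\qquad \tau\in(D,\infty)^{m+1},\quad m\geq1.
\]
These matrices form a semigroup $\Sg_\kappa$. With
$t_k=\tau_0+\cdots+\tau_{k-1}$ and $|\tau|=\tau_0+\cdots+\tau_m$ we have
$\Phi_1(\tau)=e^{A|\tau|}\Pi(t_m)\cdots\Pi(t_1)$. Schedulability thus means
$0\in\Sg_1$. Since $A$ is skew-symmetric, $e^{At}$ returns arbitrarily close
to $I$ at arbitrarily large times. We refer to this as {\em recurrence}. It
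lets us approximate products at arbitrary real instants, in any order, by
products along schedules. Accordingly, let $\PP$ be the closure of the set of
all finite products of the matrices $\Pi(t)$, $t\in\Real$. This too is a
semigroup.

Part (a) below is the finite-dimensional case of Halperin's theorem
\cite{halperin62}. Part (b) uses the familiar dragging of a vector by slowly
turning projections \cite{aharonov80}.

\begin{lemma}\label{lem:limits}
The set $\PP$ contains
\begin{itemize}
\item[(a)] the orthogonal projection $P(s)$ onto
$\{b(s_1),\ldots,b(s_p)\}^\perp$, for every $s\in\Real^p$;
\item[(b)] the matrices $\pm xx^\top$, for every unit vector $x$ in the plane
of $\omega_r$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The matrix $\Pi(s_p)\cdots\Pi(s_1)$ maps the span of the $b(s_i)$ into
itself and fixes its orthogonal complement pointwise. It strictly shortens
each nonzero vector of the span, because a vector whose length is kept must be
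fixed by every factor. Its powers therefore tend to $P(s)$.

(b) The function $x^\top b(t)$ is a sinusoid of frequency $\omega_r$. Let
$s_0$ be one of its zeros and let $R=e^{-A\pi/\omega_r}$. The vectors
$R^lb(s_0)=b(s_0+l\pi/\omega_r)$ are orthogonal to $x$. They span $x^\perp$,
since $R$ has $n-1$ distinct eigenvalues and $b(s_0)$ has a nonzero component
in each eigenspace. So $xx^\top\in\PP$ by (a). If $x_l$ is $x$ turned by the
angle $l\pi/N$ within the plane, then
$(x_Nx_N^\top)\cdots(x_0x_0^\top)=-\cos^N(\pi/N)\,xx^\top$, which tends to
$-xx^\top$.
\end{proof}

Let $T$ be the least positive number with $e^{AT}=\pm I$, and let $T=\infty$
if there is none. By controllability, $b(s)=\pm b(s')$ only if
$e^{A(s-s')}=\pm I$. For $1\leq p\leq n-1$ define
$F(s)=[b(s_1)\ \cdots\ b(s_p)]$ and
\[
O=\{s\in\Real^p:s_1<\cdots<s_p<s_1+T\},\qquad
\Omega=\{s\in O:\rank F(s)=p\}.
\]
The next lemma is a real-analytic form of the classical general position
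theorem for curves \cite[Ch.~III]{acgh85}.

\begin{lemma}\label{lem:connected}
The open set $\Omega$ is connected and dense in $O$.
\end{lemma}

\begin{proof}
For $p\leq2$ we have $\Omega=O$, which is convex. Let $p\geq3$. We claim
that for $i\neq l$ the $p+1$ vectors
\begin{equation}\label{eqn:hermite}
b(s_1),\ \ldots,\ b(s_{p-1}),\ \dot b(s_i),\ \dot b(s_l)
\qquad(i,l\leq p-1)
\end{equation}
are independent on an open dense subset of $\Real^{p-1}$. Indeed, as distinct
nodes $s_1,\ldots,s_{p-1}$ tend to $0$, the divided differences formed from
these vectors tend to $(-A)^kB/k!$, $k=0,\ldots,p$, which are independent.
Some maximal minor of \eqref{eqn:hermite} is thus a nonzero analytic
function. The same argument applied to $F(s)$ shows that $\Omega$ is dense.

The zero set $O\setminus\Omega$ of the analytic function $\det(F^\top F)$ is
a locally finite union of analytic submanifolds of positive codimension
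(\L ojasiewicz; see \cite[Ch.~6]{krantz02}). It cannot disconnect $O$ unless
one of them is a hypersurface. Suppose this happens. After relabeling, a piece
of the hypersurface is a graph $s_p=\varphi(s_1,\ldots,s_{p-1})$ over an open
set on which all the families \eqref{eqn:hermite} are independent. There
\[
b(\varphi)=\sum_{i<p}\alpha_i\,b(s_i)
\]
with analytic coefficients. Fix a point. At least two coefficients
$\alpha_i,\alpha_l$ are nonzero at it, because on $O$ no two columns of $F$
are parallel. Differentiating with respect to $s_i$ and $s_l$ shows that
$\dot b(s_i)$ and $\dot b(s_l)$ are both multiples of $\dot b(\varphi)$ modulo
the span of $b(s_1),\ldots,b(s_{p-1})$. This contradicts the independence of
\eqref{eqn:hermite}.
\end{proof}

We now come to the key step. If a determinant keeps its sign on $\PP$, then
some components of the curve $b$ form a weak Chebyshev system \cite{karlin66},
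and regularity forbids this. The exchange of two nodes in the proof is
borrowed from Mairhuber's theorem \cite{mairhuber56}. Sign obstructions of a
related kind appear as invariant cones in bilinear control \cite{rocio06}.

\begin{lemma}\label{lem:sign}
Let $1\leq k\leq n-1$. Suppose that $A$ is regular, or that $T=\infty$ and
$k\leq n-2$. Then, for all $U,V\in\Real^{n\times k}$ of rank $k$, the function
$\Delta(W)=\det(U^\top WV)$ takes both positive and negative values on $\PP$.
\end{lemma}

\begin{proof}
For $n=2$ apply Lemma~\ref{lem:limits}(b) with $x$ orthogonal to neither $U$
nor $V$. Let $n>2$ and suppose the claim fails. Negating a column of $U$ if
necessary, we have $\Delta\geq0$ on $\PP$. With $p=n-k$ define
\[
u(s)=\det[F(s)\ \,U],\quad v(s)=\det[F(s)\ \,V],\quad
d(s,s')=\det\big(F(s)^\top F(s')\big).
\]
The vectors $b(t)$ span $\Real^n$, so the analytic functions $u$ and $v$ are
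not identically zero. For $s,s'\in\Omega$ we have
\begin{equation}\label{eqn:factor}
0\leq\Delta\big(P(s)P(s')\big)=\frac{u(s)\,d(s,s')\,v(s')}{d(s,s)\,d(s',s')}.
\end{equation}
To verify the equality, write $F(s)=ER$ with $E^\top E=I$ and
$\det R=d(s,s)^{1/2}$. Complete $E$ to $[E\ N]\in SO(n)$, so that
$P(s)=NN^\top$, and do the same for $s'$. Then $\det(U^\top N)=u(s)/\det R$
and $\det(N'^\top V)=v(s')/\det R'$. Complementary principal minors of the
matrix $[E\ N]^\top[E'\ N']\in SO(n)$ are equal, whence
$\det(N^\top N')=\det(E^\top E')=d(s,s')/(\det R\det R')$. The product of the
three determinants is \eqref{eqn:factor}.

Given $s^0\in\Omega$, the functions $d(s^0,\cdot)$ and $v$ are analytic and
nonzero, so we can choose $s'\in\Omega$ at which neither vanishes. By
\eqref{eqn:factor}, either $u\geq0$ near $s^0$ or $u\leq0$ near $s^0$. The two
cannot hold together, since $u$ vanishes on no open set. By
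Lemma~\ref{lem:connected} the same alternative holds throughout $O$. Say
$u\geq0$ on $O$, the other case being symmetric. We distinguish three cases.

{\em Case $T=\infty$, $p\geq2$.} Pick $s^*\in O$ with $u(s^*)>0$. By
recurrence there are $s\in O$ for which $F(s)$ is arbitrarily close to $F(s^*)$
with its first two columns exchanged. Then $u(s)<0$, a contradiction.

{\em Case $T=\infty$, $p=1$.} Here $A$ is nonsingular, so $u$ is a sum of
sinusoids and has a bounded primitive. But a nonzero $u\geq0$ has
$\int_0^\infty u=\infty$ by recurrence.

{\em Case $T<\infty$.} There is a function $\rho$, positive on $(0,T)$, with
\begin{equation}\label{eqn:moment}
\int_0^T\rho(t)\,b(t)\,dt=0.
\end{equation}
If $e^{AT}=I$, then $\rho=1$ works because $A$ is nonsingular. If $e^{AT}=-I$,
then all frequencies are odd multiples of $\pi/T$. By regularity $\pi/T$ is not
itself a frequency, and so $\rho(t)=\sin(\pi t/T)$ works. Now cut $(0,T)$ into
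consecutive open intervals $J_1,\ldots,J_p$ and let $f_i=\int_{J_i}\rho\,b$.
Since $J_1\times\cdots\times J_p\subset O$,
\[
\det[f_1\ \cdots\ f_p\ \,U]=\int_{J_1\times\cdots\times J_p}u(s)\prod_i\rho(s_i)\,ds>0.
\]
This is impossible, because $f_1+\cdots+f_p=0$ by \eqref{eqn:moment}.
\end{proof}

\begin{lemma}\label{lem:drop}
Let $A,k,U,V$ be as in Lemma~\ref{lem:sign} and let $\kappa\in(0,1]$. There
exist $m$ and $\tau,\tau'\in(D,\infty)^{m+1}$ such that
\begin{equation}\label{eqn:witness}
\Delta(\Phi_\kappa(\tau))<0<\Delta(\Phi_\kappa(\tau')).
\end{equation}
Consequently, for every $X\in\Real^{n\times n}$ of rank $k$ there is
$W\in\Sg_\kappa$ with $\rank(XWX)<k$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:sign} gives two finite products of matrices $\Pi(t)$ on which
$\Delta$ has opposite signs. As $\Pi(t)^2=\Pi(t)$, we may take them of equal
length. Replace each $\Pi(t)$ by $e^{-At}L_\kappa^Ne^{At}$, which tends to
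$\Pi(t)$ as $N\to\infty$. For large $N$ the signs persist. Both products now
have the form of $\Phi_\kappa$ with the same $m$, but with arbitrary real
$\tau_i$. By recurrence we can make every $\tau_i$ exceed $D$ and keep the
signs. This proves \eqref{eqn:witness}.

Now factor $X=VU^\top$. At some point of the segment from $\tau$ to $\tau'$ we
get $W\in\Sg_\kappa$ with $\Delta(W)=0$. Then $XWX=V(U^\top WV)U^\top$ has
rank less than $k$.
\end{proof}

\begin{remark}\label{rem:rank}
If no two consecutive members of a list of unit vectors $c_1,\ldots,c_m$ are
orthogonal, then $(I-c_mc_m^\top)\cdots(I-c_1c_1^\top)$ has range $c_m^\perp$.
Indeed, $I-c_{k+1}c_{k+1}^\top$ is then injective on $c_k^\perp$.
\end{remark}

\section{Main result}

We can now say which lossless oscillators can be synchronized by timing.

\begin{theorem}\label{thm:main}
Let $A$ be a skew-symmetric matrix of order $n\geq2$ with distinct
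eigenvalues. For the network \eqref{eqn:net} with $K=B^\top$ and $\mu=\infty$
the following are equivalent.
\begin{itemize}
\item[(i)] The matrix $A$ is regular.
\item[(ii)] For every controllable port $B$, some simultaneous schedule
synchronizes exactly.
\item[(iii)] For every controllable port $B$, every $q$, and every connected
graph on $q$ vertices, some pairwise schedule synchronizes exactly.
\end{itemize}
\end{theorem}

We treat LC tanks first. The construction is explicit and shows how
oscillation removes the power-of-two obstruction of \cite{shi16}: a burst of
closings imitates an averaging step of adjustable weight. Once such weights are
available we proceed in the spirit of \cite{ko09,angel18}.

\begin{theorem}\label{thm:tank}
Let $n=2$. On every connected graph with $q$ vertices, some pairwise schedule
with at most $3q^2(q-1)$ closings synchronizes exactly.
\end{theorem}

\begin{proof}
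Use rotating coordinates and fix an orthonormal basis $e,e'$ of $\Real^2$. The
matrix $\Pi(t)$ projects onto a line, and every line occurs at arbitrarily late
times. Let $N=3q-1$. Close one edge $\{i,j\}$ a total of $3q$ times, using the
lines at angles $0,\theta,\ldots,(N-1)\theta,0$ from $e$. The difference of the
two states is multiplied by $\rho\,ee^\top$, where
$\rho=\cos^{N-1}\!\theta\,\cos((N-1)\theta)$. As $\theta$ goes from $0$ to
$\pi/N$, the factor $\rho$ goes from $1$ to
\[
-\cos^N(\pi/N)\leq-1+\frac{\pi^2}{2N}\leq-1+\frac2q.
\]
Hence for any $\beta\in[0,1-1/q]$ such a burst can replace the $e$-coordinates
$\xi_i,\xi_j$ by $(1-\beta)\xi_i+\beta\xi_j$ and $\beta\xi_i+(1-\beta)\xi_j$.
The two $e'$-coordinates are replaced by their mean.

Take a spanning tree, root it at a leaf, and give each vertex the count
$\nu_i=1$. Visit the non-root vertices, children before parents. At a vertex
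$j$ with parent $i$, apply a burst with $\beta=\nu_j/(\nu_i+\nu_j)$ and add
$\nu_j$ to $\nu_i$. After $q-1$ bursts the root holds the mean of all the
$e$-coordinates. Their sum is conserved, so the other vertices have the same
mean. Delete the root and repeat on the remaining tree. After $q(q-1)/2$ bursts
all $e$-coordinates agree. Finally do the same with $e$ and $e'$ exchanged,
which leaves the $e$-coordinates equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\em (i)$\Rightarrow$(ii).} All elements of $\Sg_1$ are singular. By
Lemma~\ref{lem:drop} their least rank cannot be positive.

\smallskip
{\em (i)$\Rightarrow$(iii).} Number the vertices so that each cluster
$\{1,\ldots,p\}$ induces a connected subgraph. We show by induction that each
cluster can be synchronized exactly using its own edges. For $p=2$ this is
(ii). Let $p\geq2$ and suppose a schedule of duration $\tau_{\rm c}$ does it.
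Closings conserve the sum of the states, so this schedule sends each state of
the cluster to $e^{A\tau_{\rm c}}$ times the cluster mean.

Start with the cluster synchronized at $\bar x$, and let
$\varepsilon=\bar x-x_{p+1}$. Let $i\leq p$ be a neighbor of $p+1$. A
{\em round} consists of closings of the edge $\{i,p+1\}$ with waiting times
$\tau$, followed by the schedule of the cluster. Relative to free motion, the
first part changes $x_{p+1}$ by $\frac12(e^{A|\tau|}-\Phi_1(\tau))\varepsilon$
and $x_i$ by the negative of this. The second part spreads the latter change
over $p$ units. So the cluster ends up synchronized, and $\varepsilon$ is
multiplied by
\begin{equation}\label{eqn:round}
e^{A(\tau_{\rm c}+|\tau|)}\big[(1-\kappa)I+\kappa\,\Pi(t_m)\cdots\Pi(t_1)\big],
\qquad \kappa=\frac{p+1}{2p}\in\Big(\frac12,1\Big).
\end{equation}
Let $\mathcal G$ be the semigroup generated by these matrices. We need
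$0\in\mathcal G$.

Consider the determinant of the bracket in \eqref{eqn:round} for arbitrary
real $t_k$. By Lemma~\ref{lem:limits}(b), for some $m$ it takes a value close
enough to
\[
\det\big[(1-\kappa)I-\kappa xx^\top\big]=(1-\kappa)^{n-1}(1-2\kappa)<0
\]
to be negative. For the same $m$ and $t_1=\cdots=t_m$ it equals $1-\kappa>0$.
By recurrence it takes both signs on the convex set of schedules with $m$
closings, and so it vanishes there. Thus $\mathcal G$ contains a singular
matrix.

A round with one closing gives
$e^{A(\tau_{\rm c}+\tau_1)}L_\kappa e^{A\tau_0}$. Hence $\mathcal G$ contains
the semigroup $\Sg_\kappa$ formed with dwell time $2D+\tau_{\rm c}$. By
Lemma~\ref{lem:drop} the least rank in $\mathcal G$ is zero.

\smallskip
{\em (iii)$\Rightarrow$(ii).} Take $q=2$.

\smallskip
{\em (ii)$\Rightarrow$(i).} Suppose $A$ is not regular. If $A$ is singular,
choose a controllable port so close to $\ker A$ that $g(t)>0$ for all $t$. By
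Remark~\ref{rem:rank} the product in \eqref{eqn:zero} always has rank $n-1$.

Otherwise $n\geq4$ and, after rescaling time, $\omega_1=1$ and $e^{A\pi}=-I$.
Let $\nu=1/\|A^{-1}B\|\geq1$ and $z=\nu A^{-1}B$. Then $z$ is a unit vector
orthogonal to $B$. Choose a controllable port so close to the plane of
$\omega_1$ that $\|(A^2+I)z\|\leq1/6$. We show that every $\Pi e^{At}$ maps
the nonempty set
\[
\mathcal C=\{x\neq0:\ B^\top x=0,\ \ 2|z^\top x|\leq\|x\|\}
\]
into itself, which rules out \eqref{eqn:zero}. Since $e^{A\pi}=-I$ and
$\mathcal C=-\mathcal C$, we may assume $|t|\leq\pi/2$. Let $x\in\mathcal C$
have unit length and let $\phi(t)=z^\top e^{At}x$. Then
\[
\dot\phi=-\nu B^\top e^{At}x,\qquad |\phi(0)|\leq\tfrac12,\qquad
\dot\phi(0)=0,\qquad |\ddot\phi+\phi|\leq\tfrac16.
\]
With $c=\cos t\in[0,1]$, variation of constants gives
$2|\phi|\leq c+\frac13(1-c)$ and $|\dot\phi|\leq\frac23|\sin t|$. By convexity
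of the square,
\[
4\phi^2+\dot\phi^2\leq c+\tfrac19(1-c)+\tfrac49(1-c)(1+c)\leq1.
\]
The vector $x^+=\Pi e^{At}x$ satisfies $z^\top x^+=\phi$ and
$\|x^+\|^2\geq1-\dot\phi^2\geq\max\{4\phi^2,\frac59\}$. Therefore
$x^+\in\mathcal C$.
\end{proof}

The same argument decides, port by port, the case of a singular $A$ whose
motion is not periodic.

\begin{theorem}\label{thm:singular}
Suppose some ratio $\omega_i/\omega_j$ is irrational. Then $(A,B,B^\top)$ is
schedulable if and only if $g$ has a zero in $(D,\infty)$.
\end{theorem}

\begin{proof}
Necessity follows from Remark~\ref{rem:rank}. If $g(\tau)=0$ with $\tau>D$,
two closings $\tau$ apart give an element of $\Sg_1$ of rank $n-2$. Since
$T=\infty$, Lemma~\ref{lem:drop} applies to all ranks $1\leq k\leq n-2$.
\end{proof}

Real circuits dissipate, so it matters that schedulability does not depend on
exact skew symmetry.

\begin{theorem}\label{thm:open}
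Let $A$ be regular and $B$ a controllable port. Every real triple
$(\tilde A,\tilde B,\tilde K)$ with $\tilde K\tilde B=1$ that is close enough
to $(A,B,B^\top)$ is schedulable.
\end{theorem}

\begin{proof}
For each $k$ the pairs $(U,V)$ with orthonormal columns form a compact set.
The inequalities \eqref{eqn:witness}, with $\kappa=1$ and $\tau,\tau'$ fixed,
survive small changes of $U$, $V$, and the triple. A finite cover gives a
neighborhood of $(A,B,B^\top)$ in which they can be met for all $k$, $U$, $V$.
Any $X$ of rank $k$ can be written as $VGU^\top$ with such $U,V$ and an
invertible $G$. So the rank reduction of Lemma~\ref{lem:drop} holds for the
perturbed triple. It can be started because $I-\tilde B\tilde K$ is singular.
\end{proof}

\begin{remark}
Let $\mu$ be finite, $K=B^\top$, and $\Gamma_k=\Gamma$ have a spanning tree.
Let $\lambda_2$ be a nonzero eigenvalue of $\Gamma$ with least real part.
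Repeat periodically a schedule satisfying \eqref{eqn:zero}. On the mode of an
eigenvalue $\lambda\neq0$ a closing acts as $\Pi+e^{-\mu\lambda}BB^\top$, which
has norm at most one. By telescoping, all Floquet multipliers of the
disagreement have modulus at most $m\,e^{-\mu\re\lambda_2}$.
\end{remark}

\section{Independent frequencies}

Throughout this section $n=2r\geq4$ and $\omega_1,\ldots,\omega_r$ are
rationally independent. This holds for almost every skew-symmetric matrix of
such order. Identify $\Real^n$ isometrically with $\Complex^r$ so that
$B=(\sqrt{w_1},\ldots,\sqrt{w_r})$ and $e^{-At}$ multiplies the $j$th
coordinate by $e^{\ii\omega_jt}$. From here on $x_j$ is the $j$th coordinate of
a vector $x$, and $x^\top y=\re\sum_jx_j\bar y_j$. By Kronecker's theorem the
curve $b$, restricted to any half-line, is dense in the torus
\[
\Torus=\{c\in\Complex^r:|c_j|^2=w_j\ \mbox{for all }j\}.
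\]

\begin{lemma}\label{lem:span}
For every $x\neq0$, the points $c\in\Torus$ with $x^\top c=0$ and
$x^\top Ac\neq0$ span $x^\perp$.
\end{lemma}

\begin{proof}
Write $x_j=|x_j|e^{\ii\theta_j}$. For $\sigma\in\{\pm1\}^r$ let $Z_\sigma$
consist of the points
\[
c_j=\sqrt{w_j}\,e^{\ii\theta_j}\Big(u_j+\ii\sigma_j\sqrt{1-u_j^2}\Big),
\qquad u\in(-1,1)^r,\quad\sum_j\sqrt{w_j}\,|x_j|\,u_j=0.
\]
This is a hypersurface of $\Torus$ on which $x^\top c$ vanishes and has nonzero
differential. Flipping one sign shows that the span of $\bigcup_\sigma Z_\sigma$
contains the vector with $j$th coordinate $\ii e^{\ii\theta_j}$ and the others
zero. Varying $u$ adds $r-1$ dimensions to these $r$. So the span is $x^\perp$.

It remains to see that $x^\top Ac\neq0$ on a dense subset of $Z_\sigma$.
Otherwise the vector field $-Ac$ is tangent to an open piece of $Z_\sigma$.
Then $x^\top e^{-At}c=0$ for some $c\in\Torus$ and all small $t$, contrary to
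the controllability of $(A,c)$.
\end{proof}

The number of closings needed is governed by the most weakly coupled mode.

\begin{theorem}\label{thm:count}
Let the frequencies be as above, $K=B^\top$, and $w=\min_jw_j$. The least
number $m_*$ of closings in a schedule satisfying \eqref{eqn:zero} obeys
\[
\frac2w\ \leq\ m_*\ \leq\ 1+(n-1)\big(n+\lceil1/w\rceil\big)\ \leq\ \frac{3n}{w}.
\]
\end{theorem}

\begin{proof}
Suppose \eqref{eqn:zero} holds and $\|x\|=1$. The $k$th projection subtracts
some $\alpha_kb(t_k)$ from the current vector and lowers its squared length by
$\alpha_k^2$. So $x=\sum_k\alpha_kb(t_k)$ with $\sum_k\alpha_k^2=1$, and the
Cauchy--Schwarz inequality gives $\sum_k(x^\top b(t_k))^2\geq1$. Summing over
an orthonormal basis of a plane of weight $w$ yields $mw\geq2$.

The last inequality of the theorem follows from $n\leq2/w$. For the middle one
let $N=\lceil1/w\rceil$. It suffices to show that any unit vector $x$ is
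annihilated by $n+N$ closings at arbitrarily late instants more than $D$
apart. Indeed, one closing leaves rank $n-1$, and we can then annihilate one
vector of the range at a time, as in \cite{artstein05}. We first solve the
problem on $\Torus$, writing $\Pi_c=I-cc^\top$.

\smallskip
{\em Step 1: equalizing the modes.} Let $a_j=|x_j|/\sqrt{w_j}$, so that
$\sum_jw_ja_j^2=1$ and $a_j^2\leq N$. Fix an index $j_0$ with $a_{j_0}\geq1$.
For $0\leq k\leq N$ put $p=N-k$ and $h=p+\frac12$, and define
$\rho_{j,k},\alpha\geq0$ by
\[
N^2\rho_{j,k}^2=p^2a_j^2+kh,\qquad N^2\alpha^2=N-\tfrac12.
\]
Then $\rho_{j,0}=a_j$ and $\rho_{j,N}=\lambda_0:=(2N)^{-1/2}$. For $k\geq1$,
\begin{equation}\label{eqn:cosine}
N^2(\rho_{j,k-1}^2-\rho_{j,k}^2-\alpha^2)=2h(a_j^2-1).
\end{equation}
So $\rho_{j,k-1},\rho_{j,k},\alpha$ are the sides of a possibly degenerate
triangle if
\[
h^2(a_j^2-1)^2\leq(N-\tfrac12)(p^2a_j^2+kh).
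\]
For $a_j<1$ this holds because $h\leq N-\frac12$. For $a_j\geq1$ it holds
strictly, because $a_j^2-1<N-\frac12$ and $h^2(a_j^2-1)<p^2a_j^2+kh$. The latter
is a rearrangement of $(p+\frac14)a_j^2<h(N+\frac12)$. Hence there are
$\psi_{j,k},\chi_{j,k}\in[0,\pi]$, lying in $(0,\pi)$ for $j=j_0$, with
\[
\rho_{j,k}+\alpha e^{\ii\psi_{j,k}}=\rho_{j,k-1}e^{\ii(\psi_{j,k}-\chi_{j,k})}.
\]
Given signs $\sigma_{j,k}$, let $\theta_{j,0}$ be an argument of $x_j$, let
$\theta_{j,k}=\theta_{j,k-1}-\sigma_{j,k}(\psi_{j,k}-\chi_{j,k})$, and define
vectors $x^k$ and $d^k\in\Torus$ by
\[
x^k_j=\sqrt{w_j}\,\rho_{j,k}e^{\ii\theta_{j,k}},\qquad
d^k_j=\sqrt{w_j}\,e^{\ii(\theta_{j,k}+\sigma_{j,k}\psi_{j,k})}.
\]
Then $x^0=x$ and $x^{k-1}=x^k+\alpha d^k$. By \eqref{eqn:cosine},
\[
(d^k)^\top x^k=\sum_jw_j\rho_{j,k}\cos\psi_{j,k}
=\frac{h}{N^2\alpha}\sum_jw_j(a_j^2-1)=0.
\]
Thus $x^k=\Pi_{d^k}x^{k-1}$. With $Y=\Pi_{d^N}\cdots\Pi_{d^1}$ we obtain
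$Yx=\lambda_0d^{N+1}$ for a point $d^{N+1}\in\Torus$, and one more projection
annihilates this vector.

\smallskip
{\em Step 2: choosing the signs.} Take $\sigma_{j,N}=1$ for all $j$. Then
\begin{equation}\label{eqn:transversal}
(d^N)^\top Ad^{N+1}=-\sum_jw_j\omega_j\sin\psi_{j,N}\neq0.
\end{equation}
For $k<N$ we have
$(d^k)^\top d^{k+1}=\sum_jw_j\cos(\sigma_{j,k}\psi_{j,k}-\sigma_{j,k+1}\chi_{j,k+1})$,
and flipping $\sigma_{j_0,k}$ changes this number. Choosing the signs for
$k=N-1,\ldots,1$ in turn, we make all these inner products nonzero. By
Remark~\ref{rem:rank} the range of $Y$ is $(d^N)^\perp$.

\smallskip
{\em Step 3: passing to actual instants.} By Lemma~\ref{lem:span} choose a
basis $c^1,\ldots,c^{n-1}\in\Torus$ of $x^\perp$ with $x^\top Ac^l\neq0$.
Continue this list by $d^1,\ldots,d^{N+1}$ to get $c^1,\ldots,c^M$, where
$M=n+N$. With $c(s)=e^{-As}c$ define
\[
\Psi(s_1,\ldots,s_M,\lambda)=
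\Pi_{c^{M-1}(s_{M-1})}\cdots\Pi_{c^1(s_1)}x-\lambda\,c^M(s_M).
\]
At $s=0$ the first $n-1$ projections fix $x$, so $\Psi(0,\lambda_0)=0$. At that
point, for $l\leq n-1$,
\[
\frac{\partial\Psi}{\partial s_l}=(x^\top Ac^l)\,Y\,\Pi_{c^{n-1}}\cdots\Pi_{c^{l+1}}c^l.
\]
The vector to the right of $Y$ is $c^l$ plus a combination of
$c^{l+1},\ldots,c^{n-1}$. These derivatives therefore span $Y(x^\perp)$.
Together with $\partial\Psi/\partial\lambda=-Yx/\lambda_0$ they span
$(d^N)^\perp$. By \eqref{eqn:transversal}, the derivative
$\partial\Psi/\partial s_M=\lambda_0Ad^{N+1}$ lies outside this hyperplane. So
the differential of $\Psi$ is onto. By the implicit function theorem, $\Psi$
still has a zero with all $|s_l|<1$ after any small enough change of the $c^l$.
Replace each $c^l$ by a nearby $b(t_l)$, with the $t_l$ increasing, as late as
desired, and more than $D+2$ apart. Closings at the instants $t_l+s_l$ then
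annihilate $x$.
\end{proof}

For the ladder of the introduction $w=(5-\sqrt5)/10$, so $8\leq m_*\leq25$.
Equally spaced closings cannot succeed there, since a nilpotent
$\Pi e^{A\tau}$ would give \eqref{eqn:zero} with four closings.

Finally we drop the assumption $K=B^\top$. Any gain can be written as
$Kx=\re\sum_j\beta_jx_j/\sqrt{w_j}$ with $\beta_j\in\Complex$, and then
\[
g(t)=Ke^{At}B=\re\sum_j\beta_je^{-\ii\omega_jt}.
\]
The $\beta_j$ are thus read from the impulse response. Since schedulability
does not depend on coordinates, the next theorem covers every controllable
pair whose eigenvalues are $\pm\ii\omega_j$ as above.

\begin{theorem}\label{thm:gain}
Let the frequencies be as above and let $K$ be any gain with $KB=1$. Then
$(A,B,K)$ is schedulable if and only if the $\beta_j$ are all nonzero and are
either all positive or not all real. In particular, almost every such gain
gives a schedulable triple.
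\end{theorem}

\begin{proof}
If $\beta_j=0$, every $\Pi(t)$ fixes the plane of $\omega_j$ and
\eqref{eqn:zero} fails. Let all $\beta_j$ be nonzero. If they are all real,
the form $Q(x)=\sum_j\beta_j|x_j|^2/w_j$ is conserved by $e^{At}$ and satisfies
$Q(\Pi x)=Q(x)-(Kx)^2$. When some $\beta_j$ is negative, a vector with $Q(x)<0$
can never be annihilated. When all are positive, $Q$ defines an inner product
in which the standing assumptions hold with $K=B^\top$, and
Theorem~\ref{thm:main} applies. From now on suppose some $\beta_j$ is not real.
It suffices to show that every vector is annihilated by some element of $\Sg_1$.

\smallskip
{\em Step 1: this holds near some point of $\Torus$.} We have
$g(t)=y^\top b(t)$ with $y_j=\beta_j/\sqrt{w_j}$. By Lemma~\ref{lem:span},
Kronecker's theorem, and the implicit function theorem, $g$ has simple zeros
$t_1<\cdots<t_{n-1}<-D$, more than $D$ apart, such that the $b(t_l)$ span
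$y^\perp$. As $y^\top B=1$, the vector $B$ completes them to a basis. Since
$\Pi(t)B=B-g(t)b(t)$, the expression
\[
\Pi(t_{n-1})\cdots\Pi(t_1)x-\lambda B
\]
vanishes at $x=B$, $\lambda=1$. Its derivative there with respect to $t_l$ is
$-\dot g(t_l)b(t_l)$ plus a combination of $b(t_{l+1}),\ldots,b(t_{n-1})$. So
its Jacobian in $(t_1,\ldots,t_{n-1},\lambda)$ is invertible. Every $x$ near $B$
is therefore sent to a multiple of $B$ by nearby instants, and is then
annihilated by $\Pi(0)$. Shifting all instants by a large $t_0$ gives a
schedule for every vector near $b(t_0)$.

\smallskip
{\em Step 2: reaching that neighborhood.} Suppose $x$ is annihilated by no
element of $\Sg_1$, and let $\mathcal R$ be the closure of $\Sg_1x$. By
recurrence $\mathcal R$ is invariant under $\Pi$ and all $e^{At}$, hence under
independent rotations of the $r$ coordinates. Consider the closed set
\[
\mathcal M=\big\{\big(|z_j|/\sqrt{w_j}\big)_{j=1}^r:z\in\mathcal R\big\}\subset[0,\infty)^r.
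\]
By Step 1, $b(t_0)\notin\mathcal R$, and so $(1,\ldots,1)\notin\mathcal M$. For
$a\in\mathcal M$ and $c\in\Torus$, applying $\Pi$ to the vector $(a_jc_j)_j$
gives a point $a'\in\mathcal M$ with
\begin{equation}\label{eqn:move}
a'_j=\Big|\frac{a_jc_j}{\sqrt{w_j}}-\alpha(c)\Big|,\qquad
\alpha(c)=\re\sum_j\frac{\beta_ja_jc_j}{\sqrt{w_j}}.
\end{equation}
If $a\neq0$, then $\alpha(\Torus)$ is a nondegenerate interval, and a suitable
$c$ makes all $a'_j$ positive. So $\mathcal M$ meets the open orthant without
containing it, and has a boundary point there. Pick $a^*\notin\mathcal M$ so
close to this boundary point that a point $a\in\mathcal M$ nearest to $a^*$ also
lies in the open orthant.

For this $a$, let $c\in\Torus$ satisfy $\alpha(c)=0$ and $\alpha(Ac)\neq0$.
Points of $\Torus$ near $c$ give small values of $\alpha$ of either sign, and
for them \eqref{eqn:move} reads $a'_j=a_j-\alpha\re(c_j)/\sqrt{w_j}+o(\alpha)$.
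Since $a'$ is no closer to $a^*$ than $a$ is,
\[
\re\sum_j\frac{(a^*_j-a_j)\,c_j}{\sqrt{w_j}}=0.
\]
By Lemma~\ref{lem:span} such points $c$ span the kernel of the linear
functional $\alpha$. Hence $a^*_j-a_j=\lambda\beta_ja_j$ for all $j$, with a
real $\lambda\neq0$. This makes every $\beta_j$ real, a contradiction.
\end{proof}

\section{Conclusion}

The deadbeat behavior that \cite{tuna23} observed in two switched LC tanks is
shared, once the closings need not be equally spaced, by every regular
lossless oscillator with a controllable port, on every connected graph. The
reason is that a rank which cannot be lowered forces a Chebyshev system on
the curve $e^{-At}B$, and only a zero frequency or a fundamental with odd
harmonics can support one.

Exactness requires ideal switches and a schedule computed from the exact
model. We have not bounded the duration of the schedules for $n>2$, and the
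use of recurrence may make them very long. For $n>2$ our pairwise construction
also grows at least exponentially with $q$; whether a polynomial bound like
that of Theorem~\ref{thm:tank} holds is open. So is the description of the
schedulable ports when $A$ is not regular and $e^{At}$ is periodic.

\end{document}
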